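\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\f}[1]{\mathfrak{#1}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\calX}{\mathcal X}
\newcommand{\calV}{\mathcal V}
\newcommand{\calZ}{\mathcal Z}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{Hierarchical orbital decompositions\\
that are neither free nor transitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The hierarchical orbital decomposition of Kamiya and Takemura (2008)
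requires a global cross section for the action of a subgroup $H$ on a
coset space $G/G_0$. In all of their examples this action is free. We ask
what else is possible. For Lie groups $G$ and $H$ with finitely many
components, $G_0$ compact and $G/G_0$ connected, we give a necessary and
sufficient condition for existence in terms of one normal subgroup of a
maximal compact subgroup of $G$. We then make the condition explicit for
all closed connected subgroups of reductive matrix groups. In particular,
when $G$ is simple and $H$ is reductive, the action is free modulo its
kernel or transitive, apart from three families of actions on real, complex
and quaternionic matrix hyperboloids and bundles over them. As
applications, we determine the closed connected groups that have a global
cross section on the positive definite matrices, and we construct extended
decomposable distributions with nontrivial isotropy at both stages.
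\end{abstract}

\section{Introduction}

Many distributional results in multivariate analysis come from splitting an
observation into an equivariant part and an invariant part under a group
$G$. This splitting, the orbital decomposition, requires a global cross
section $\calZ$: a set of representatives of the orbits which all have the
same isotropy subgroup $G_0$ (Wijsman (1990), Kamiya, Takemura and Kuriki
(2008)). Kamiya and Takemura (2008) applied the construction a second time,
to the action of a subgroup $H$ on $G/G_0$. They obtained a decomposition
\begin{equation}\label{eq:three}
\calX\ \leftrightarrow\ H/H_0\times\calV\times\calZ
\end{equation}
of the sample space, and distributions under which the three parts are
independent.

They showed that the second cross section $\calV$ exists exactly when the
groups $H\cap gG_0g^{-1}$, $g\in G$, are conjugate in $H$. In each of their
examples this holds for the simplest of reasons: $H$ acts freely, and $H_0$
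is trivial. It also holds when $H$ is transitive, but then $\calV$ is a
point. So it is natural to ask for what other reasons \eqref{eq:three} can
exist.

Two elementary cases show what is involved. Let $2\le m<n$. The group
$SO(m+1)$ has no global cross section on the unit sphere of $\R^{n+1}$,
because it fixes some points and moves others. Now replace the sphere by a
sheet of the hyperboloid $x_{n+1}^2-x_1^2-\dots-x_n^2=1$, and let the
connected Lorentz group act on $(x_1,\dots,x_m,x_{n+1})$. Every isotropy
subgroup is then conjugate to $SO(m)$. Thus $\calV$ exists, although the
action is neither free nor transitive.

We show that the second case belongs to a short list. Theorem
\ref{th:exist} characterizes the existence of $\calV$ for Lie groups by
three conditions on a normal subgroup $N$ of a maximal compact subgroup:
transitivity along $N$, freeness modulo $N$, and a linear condition in the
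noncompact directions. Theorem \ref{th:reductive} solves the linear
condition for every closed connected subgroup of a reductive matrix group.
Theorem \ref{th:simple} concludes that, for simple $G$ and connected
reductive $H$, the only pairs that give anything new are locally
\[
SO(m,q)\subset SO(n,q),\qquad SU(m,q)\subset SU(n,q),\qquad
Sp(m,q)\subset Sp(n,q).
\]
We consider \eqref{eq:three} on the whole sample space. One can always
obtain a global cross section for $H$ by deleting the nonprincipal orbits,
but $G$ no longer acts on what remains.

The closest earlier work is in geometry. By a theorem going back to Borel,
an effective smooth action of a compact Lie group on a sphere with one
orbit type is free or transitive (Bredon (1972), Theorem IV.6.2). Wilking
(2007, Corollary 8) proved a rigidity theorem for actions with nontrivial
principal isotropy on nonnegatively curved manifolds. Silva and
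Speran\c{c}a (2020), building on Lytchak (2014), proved a splitting theorem
for foliations of nonnegatively curved symmetric spaces. For connected
groups, our Corollary \ref{co:compact} on compact $G$ can also be deduced
from their theorem. These results depend on nonnegative curvature, which a
noncompact $G/G_0$ generally lacks. In nonpositive curvature, Berndt,
D\'{\i}az-Ramos and Tamaru (2010, Section 2) showed that the leaves of a
homogeneous foliation of a Hadamard manifold are principal orbits, and are
also the orbits of a solvable group. Berndt and Olmos (2016, Lemma 3.1)
show that a proper nonflat totally geodesic submanifold of an irreducible
symmetric space of rank at least two has a nontrivial slice representation.
In our setting these last two results concern maximal compact $G_0$. Here
$G_0$ is any compact subgroup and no curvature condition is imposed. The
exceptional pairs other than $SO(m,1)\subset SO(n,1)$ appear only when
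$G_0$ is not maximal.

Section 2 recalls the decomposition and the facts on Lie groups that we
need. Section 3 contains the existence theorem and the classification.
Section 4 treats Wishart problems (Section 4.1), distributions on matrix
hyperboloids (Section 4.2) and partial rankings (Section 4.3).

\section{Global cross sections and Lie groups}

This section fixes the setting and states the standard results used below.
Lie algebras are denoted by the corresponding German letters, and groups
act on them by the adjoint representation. The identity component of $G$ is
$G^\circ$.

\subsection{Hierarchical orbital decomposition}

An action has a global cross section if and only if its isotropy subgroups
are all conjugate. Suppose that the action of $G$ on $\calX$ has one,
$\calZ$, with isotropy subgroup $G_0$, so that
$\calX\leftrightarrow G/G_0\times\calZ$. We say that {\it $\calV$ exists}
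if the action of $H$ on $G/G_0$ has a global cross section. In that case
\eqref{eq:three} holds with $H_0=H\cap G_0$. We call an action {\it
essentially free} if all its isotropy subgroups coincide, that is, if it is
free modulo its kernel.

\begin{assumption}\label{as}
$G$ is a Lie group, $G_0$ is compact and $H$ is closed. Both $G$ and $H$
have finitely many components, and $G/G_0$ and $G/H$ are connected.
\end{assumption}

Connectedness of $G/H$ is only a normalization. Replacing $G$ by
$G^\circ H$, and $G_0$ by its intersection with this group, changes neither
$G/G_0$ nor the action of $H$.

We use the following facts.

\begin{itemize}
\item[(F1)] A Lie group $G$ with finitely many components has a maximal
compact subgroup $K$, and every compact subgroup is conjugate to a subgroup
of $K$. There is a subset $E\subset G$, homeomorphic to a Euclidean space
and invariant under conjugation by $K$, such that multiplication
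$E\times K\to G$ is a homeomorphism (Hochschild (1965), Chapter XV).

\item[(F2)] A compact Lie group is not isomorphic to a proper closed
subgroup of itself.

\item[(F3)] For a smooth proper action, call a point {\it principal} if its
isotropy subgroup acts trivially on the normal space to its orbit. By the
slice theorem and (F2), all points are principal if all isotropy subgroups
are isomorphic. On a connected manifold the isotropy subgroups at principal
points form one conjugacy class, and every isotropy subgroup contains a
member of this class (Duistermaat and Kolk (2000), Chapter 2).
\end{itemize}

Throughout, the maximal compact subgroup $K$ of $G$ is chosen so that
$K_H=H\cap K$ is maximal compact in $H$. Replacing $\calZ$ by $g\calZ$
conjugates $G_0$ and does not affect the existence of $\calV$. So we may
and do assume $G_0\subset K$. Then $K/G_0$ is connected by (F1).

If a compact group $S$ acts linearly on $W$, we write $[S,W]$ for the span
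of the vectors $sw-w$. It is the unique invariant complement of the space
$W^S$ of fixed vectors. For an invariant subspace $W'$, the action on
$W/W'$ is trivial if and only if $[S,W]\subset W'$.

\subsection{Reductive groups}

By a {\it reductive matrix group} we mean a closed connected subgroup
$G\subset GL(p)$ that is stable under transposition. Each maximal compact
subgroup $K$ has a Cartan involution $\theta$ and a Cartan decomposition
$\f g=\f k\oplus\f p$. We call a closed connected subgroup $H$ {\it
reductive in $G$} if $\f h$ is stable under some Cartan involution.

A parabolic subalgebra decomposes as $\f q=\f l\oplus\f u$, where
$\f l=\f q\cap\theta\f q$ is reductive and $\f u$ is the Lie algebra of the
unipotent radical. We have
\begin{equation}\label{eq:e}
\f g=\f k\oplus\f e,\qquad \f e=(\f l\cap\f p)\oplus\f u .
\end{equation}
If $\f g$ is simple and noncompact, then $\f k=[\f p,\f p]$ acts faithfully
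and irreducibly on $\f p$, and its center has dimension at most one. See
Helgason (1978) and Knapp (2002).

\begin{itemize}
\item[(F4)] A subalgebra of a real semisimple Lie algebra that lies in no
proper parabolic subalgebra is the direct sum of a semisimple algebra and
its center. It is stable under a Cartan involution that fixes this center
pointwise.
\end{itemize}
Indeed, its algebraic hull is reductive by Borel and Tits (1971). The hull
has no split central torus, since the centralizer of such a torus lies in a
proper parabolic subgroup. It is stable under a Cartan involution by Mostow
(1955), and it has the same derived algebra as the given subalgebra.

Let $\F$ be $\R$, $\C$ or the quaternions. We write $\su(n,q;\F)$ for
$\so(n,q)$, $\su(n,q)$ or $\f{sp}(n,q)$, respectively. It consists of the
matrices
\[
\begin{pmatrix}A&X\\X^*&B\end{pmatrix},\qquad
A^*=-A,\quad B^*=-B,\quad X\in\F^{n\times q},
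\]
with $\tr A+\tr B=0$ when $\F=\C$. Here $\f p=\F^{n\times q}$, on which
$(A,B)\in\f k$ acts by $X\mapsto AX-XB$. The pairs $(A,0)$ form the ideal
$\su(n;\F)$ of $\f k$, whose connected matrix group is denoted by
$SU(n;\F)$. For $m<n$ we embed $\su(m,q;\F)$ by inserting zero rows and
columns in positions $m+1,\dots,n$. Accordingly,
$\F^{m\times q}\subset\F^{n\times q}$ occupies the first $m$ rows.

\section{Existence and classification of hierarchical orbital
decompositions}

We first study actions of compact groups, then derive the existence
theorem, and finally specialize to reductive groups.

\subsection{Actions of compact groups}

In this subsection $K$ is any compact Lie group, with an invariant inner
product on $\f k$. The first lemma is a matrix version of the Riccati
comparison argument of Riemannian geometry; compare Wilking (2007,
Corollary 10).

\begin{lm}\label{lm:riccati}
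Let $D$ be a skew-symmetric operator on a Euclidean space $W$, and let
$W_1,W_2$ be subspaces with $DW_1\perp W_1$ and $DW_2\perp W_2$. If
$W=W_1\oplus e^{tD}W_2$ for every $t\in\R$, then $D=0$.
\end{lm}

\begin{proof}
Let $P=P(t)$ be the projection onto $e^{tD}W_2$ along $W_1$, and put
$Q=I-P$. The orthogonality assumptions say $P^\top DP=Q^\top DQ=0$. Hence
\[
D=DP+P^\top D=DP-(DP)^\top,\qquad DQ=P^\top D .
\]
For fixed $w$, write $Pw=e^{tD}b(t)$ with $b(t)\in W_2$. Then
$P'w=DPw+e^{tD}b'(t)$. Also $P'w=-Q'w\in W_1$, so applying $Q$ gives
$P'=QDP$. Therefore $\phi=\tr(DP)$ satisfies
\[
\phi'=\tr(DQDP)=\tr(P^\top D^2P)=-\|DP\|^2
\]
in the Frobenius norm. Now $\|D\|\le2\|DP\|$ and
$\phi^2\le(\dim W)\|DP\|^2$. If $D\ne0$, it follows that
\[
(\arctan\phi)'\le-\bigl(4\|D\|^{-2}+\dim W\bigr)^{-1}
\]
on all of $\R$. This is impossible for a bounded function.
\end{proof}

For a closed subgroup $S\subset K$, put
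\[
\f i(S)=\f m+[\f m,\f m],\qquad\text{where }\f m=[S,\f k].
\]
This is an ideal of $\f k$, because $\f k=\f k^S\oplus\f m$ and
$[\f k^S,\f m]\subset\f m$.

\begin{lm}\label{lm:ideal}
Let $A$ and $B$ be closed subgroups of $K$ such that the groups
$A\cap kBk^{-1}$, $k\in K$, are all isomorphic. Then
$\f i(A\cap B)\subset\f a+\f b$.
\end{lm}

\begin{proof}
Put $S=A\cap B$ and $\f m=[S,\f k]$. By (F3), applied to the action of $A$
on $K/B$, we have $\f m\subset\f a+\f b$. Let
\[
W=\f m\cap\f s^\perp,\qquad W_1=\f a\cap W,\qquad W_2=\f b\cap W .
\]
The spaces $\f a$ and $\f b$ are $S$-invariant and contain $\f s$, so
orthogonal projection onto $W$ maps them into $W_1$ and $W_2$. Together
with $\f a\cap\f b=\f s$, this gives $W=W_1\oplus W_2$.

Let $\xi\perp\f a+\f b$ and $D=\ad\xi$. Since $\xi\perp\f m$, the group $S$
fixes $\xi$. Thus $D$ commutes with $S$, annihilates $\f s$ and preserves
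$W$. Moreover $S\subset A\cap e^{t\xi}Be^{-t\xi}$, and equality holds by
(F2). Hence $\f a\cap e^{tD}\f b=\f s$, and so $W=W_1\oplus e^{tD}W_2$ for
every $t$. For $X,Y$ both in $\f a$ or both in $\f b$, we have
$\langle DX,Y\rangle=\langle\xi,[X,Y]\rangle=0$. By Lemma
\ref{lm:riccati}, $D$ vanishes on $W$, hence on
$\f m\subset W\oplus\f s$. Consequently $\xi\perp[\f m,\f m]$ as well.
\end{proof}

\begin{prop}\label{pr:compact}
Let $K$ act smoothly on a connected manifold $M$, and let $B$ be a closed
subgroup with $K/B$ connected. Suppose that the action of $B$ on $M$ has a
global cross section. Then there is a closed normal subgroup $N$ of $K$
such that $BN$ has the same orbits as $B$ and all isotropy subgroups of
$BN$ lie in $N$.
\end{prop}

\begin{proof}
Let $C$ be the closed subgroup of those elements of $K$ that map every
$B$-orbit onto itself. It contains $B$ and has the same orbits. Fix a
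$K$-invariant Riemannian metric. A small normal disc $\Sigma$ to the orbit
at $x\in M$ is a slice for both groups. Since $x$ is principal for $B$, the
disc meets each orbit at most once. The isotropy subgroup $C_x$ preserves
$\Sigma$ and every orbit, so it fixes $\Sigma$ pointwise. Thus all points
are principal for $C$, and the groups $C_x$ are conjugate.

At points near $x$, the isotropy subgroups are conjugate to $C_x$ by
elements of $C^\circ$. Ideals of $\f k$ are invariant under $K^\circ$.
Hence $\f i(C_x)$ is locally constant in $x$, and so equals a fixed ideal
$\f i$.

The groups $K_x\cap kCk^{-1}=kC_{k^{-1}x}k^{-1}$ are all isomorphic. By
Lemma \ref{lm:ideal}, $\f i\subset\f k_x+\f c$ for every $x$. This says
that the vector fields on $M$ generated by $\f i$ are everywhere tangent to
the $C$-orbits. Their flows preserve these orbits, so $\f i\subset\f c$ by
the definition of $C$.

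In particular $C_x$ acts trivially on $\f k/\f c$. An isometry of the
connected manifold $K/C$ that fixes a point and its tangent space is the
identity. Therefore
\[
C_x\subset N:=\bigcap_{k\in K}kCk^{-1}.
\]
Finally, $Cx=Bx$ gives $C=BC_x=BN$.
\end{proof}

\subsection{Existence of the decomposition}

We return to Assumption \ref{as}, with $K$ chosen as in Section 2.1.

\begin{theorem}\label{th:exist}
A global cross section $\calV$ exists for the action of $H$ on $G/G_0$ if
and only if $K$ has a closed normal subgroup $N$ such that
\begin{enumerate}
\item[{\rm(i)}] $N=(H\cap N)(G_0\cap N)$;
\item[{\rm(ii)}] $K_H\cap kG_0Nk^{-1}\subset N$ for every $k\in K$;
\item[{\rm(iii)}] $H\cap N$ acts trivially on $\f g/(\f h+\f k)$.
\end{enumerate}
In that case $H_0\subset N$, and $N$ can be chosen so that $HgG_0N=HgG_0$
for all $g\in G$.
\end{theorem}

\begin{proof}
{\it Necessity}: We exchange the roles of $H$ and $G_0$. The point $gG_0$
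is principal for $H$ exactly when $H\cap gG_0g^{-1}$ acts trivially on
$\f g/(\f h+\mathrm{Ad}(g)\f g_0)$. After conjugation by $g^{-1}$, this is
the condition for $g^{-1}H\in G/H$ to be principal for $G_0$. By (F3), the
action of $G_0$ on $G/H$ therefore has a global cross section.

Apply Proposition \ref{pr:compact} with $M=G/H$ and $B=G_0$. The equality
of orbits gives $HgG_0N=HgG_0$. The statement on isotropy subgroups at the
points $k^{-1}H$ gives (ii). In particular $H\cap G_0N=H\cap N$. Comparing
the orbits of the base point, we get $G_0N=(H\cap N)G_0$, which gives (i).
The proof of the proposition shows that the base point is principal for
$G_0N$. Hence
$[H\cap N,\f g]\subset\f h+\f g_0+\f n\subset\f h+\f k$, which is (iii).

{\it Sufficiency}: By (ii), $H_0\subset N$. Let $Z$ be the connected
subgroup of $K$ whose Lie algebra is the ideal $\f n^\perp$. It centralizes
$N$, since $[N,\f n^\perp]\subset\f n\cap\f n^\perp=0$. We have
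$K=K^\circ G_0=NZG_0$. By (i), every $k\in K$ is thus of the form $hzg_0$
with $h\in H\cap N$, $z\in Z$ and $g_0\in G_0$. By (ii),
\[
H\cap zG_0z^{-1}=H\cap z(G_0\cap N)z^{-1}=H_0 ,
\]
and therefore
\begin{equation}\label{eq:onK}
H\cap kG_0k^{-1}=hH_0h^{-1}.
\end{equation}
So the base point is principal for the action of $K_H$ on $K/G_0$, whence
$[H_0,\f k]\subset\f h+\f g_0$. With (iii) we obtain
\[
[H_0,\f g]=[H_0,[H_0,\f g]]\subset\f h+[H_0,\f k]\subset\f h+\f g_0 .
\]
Thus the base point is also principal for the action of $H$ on $G/G_0$. By
(F3), every isotropy subgroup $R=H\cap gG_0g^{-1}$ contains an
$H$-conjugate of $H_0$.

For the reverse inclusion, move $gG_0$ within its $H$-orbit so that
$R\subset K_H$. Write $g=\epsilon k$ with $\epsilon\in E$ and $k\in K$, as
in (F1). For $r\in R$ we have $r\epsilon r^{-1}K=r\epsilon K=\epsilon K$,
so $r\epsilon r^{-1}=\epsilon$. Hence
$R=\epsilon^{-1}R\epsilon\subset H\cap kG_0k^{-1}$. By \eqref{eq:onK} and
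(F2), $R$ is conjugate to $H_0$ in $H$.
\end{proof}

\begin{rem}
Condition {\rm(i)} says that $H\cap N$ is transitive on $N/(G_0\cap N)$.
Condition {\rm(ii)} says that $K_HN/N$ acts freely on $K/G_0N$. When $G$ is
compact, {\rm(iii)} is empty, and every hierarchical decomposition is built
from a transitive action and a free one.
\end{rem}

\begin{co}\label{co:compact}
Suppose that $G$ is compact and $\f g$ is simple. Then $\calV$ exists if
and only if the action of $H$ on $G/G_0$ is essentially free or transitive.
\end{co}

\begin{proof}
Only necessity needs proof. If $N$ is finite, it centralizes $G^\circ$.
Then $H_0\subset N\cap G_0$ fixes every point of $G/G_0$, and the action is
essentially free. Otherwise $N\supset G^\circ$, and (i) gives
$G=NG_0=HG_0$.
\end{proof}

\subsection{Classification for reductive groups}

It remains to understand condition (iii). The following lemma is the source
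of the three exceptional families. Case 1 of its proof overlaps with the
lemma of Berndt and Olmos quoted in Section 1.

\begin{lm}\label{lm:class}
Let $\f g=\f k\oplus\f p$ be simple and noncompact. Let
$\f p=\f p_1\oplus\f p_2$ be an orthogonal decomposition into nonzero
subspaces, each invariant under both $\f k_1=[\f p_1,\f p_1]$ and
$\f k_2=[\f p_2,\f p_2]$. Let $\f j$ be the ideal of $\f k$ generated by
$[\f p_1,\f p_2]$, and suppose that
\begin{equation}\label{eq:flat}
[\f k_1\cap\f j,\ \f p_2]=0 .
\end{equation}
Then there is an isomorphism $\f g\cong\su(n,q;\F)$ that takes $\f p$ to
$\F^{n\times q}$ and $\f p_1$ to $\F^{m\times q}$, for some $1\le m<n$.
\end{lm}

\begin{proof}
We use the inner product given by the Killing form and $\theta$, for which
\begin{equation}\label{eq:inv}
\langle[Z,X],Y\rangle=-\langle Z,[X,Y]\rangle,
\qquad Z\in\f k,\ X,Y\in\f p .
\end{equation}
Put $\f k_-=[\f p_1,\f p_2]$. By \eqref{eq:inv}, its orthogonal complement
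$\f k_+$ in $\f k$ is the stabilizer of $\f p_1$ and $\f p_2$. Since
$\f k_1,\f k_2\subset\f k_+$, \eqref{eq:inv} also shows that $\f k_-$ maps
$\f p_1$ into $\f p_2$ and $\f p_2$ into $\f p_1$. Hence the map $\sigma$
equal to $1$ on $\f k_+\oplus\f p_2$ and to $-1$ on $\f k_-\oplus\f p_1$ is
an automorphism of $\f g$, and $\f j=\f k_-+[\f k_-,\f k_-]$. The ideal
$\f j$ is nonzero because $\f p$ is irreducible. Its orthogonal complement
$\f c$ in $\f k$ is an ideal contained in $\f k_+$.

\medskip
{\it Case 1: $\f c=0$.} Here $\f k_1$ centralizes $\f p_2$. By
\eqref{eq:inv}, $\f k_1\perp\f k_2$, and so $\f k_2$ centralizes $\f p_1$.
Every $X\in\f p_1$ is conjugate under $\exp(\ad\f k_1)$ to an element of a
fixed maximal abelian subspace of $\f p_1$. This conjugation does not
change $(\ad X)^2|_{\f p_2}$. Hence all these symmetric operators commute,
and they have a common orthonormal eigenbasis $\{Y_b\}$. For
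$X,X'\in\f p_1$ we have $\ad X\ad X'=\ad X'\ad X$ on $\f p_2$, so
polarization gives $[X',[X,Y_b]]\in\R Y_b$. Interchanging the two
subspaces, we get an orthonormal basis $\{X_a\}$ of $\f p_1$ with the
corresponding property.

Thus $[X_a,Y_b]$ maps $\f p$ into the plane of $X_a$ and $Y_b$, and acts as
a multiple of the infinitesimal rotation of that plane. These brackets
generate $\f j=\f k$. Join $X_a$ to $Y_b$ when the multiple is nonzero. The
resulting graph is connected by irreducibility, so $\f k$ acts as
$\so(\f p)$. Therefore $\f g\cong\so(n,1)$, and a rotation takes $\f p_1$
to a coordinate subspace.

\medskip
{\it Case 2: $\f c\ne0$.} We proceed in four steps.

{\it Step 1: a bound on ranks.} Let
$\f t=(\f t\cap\f j)\oplus(\f t\cap\f c)$ be a maximal abelian subalgebra
of $\f k_+$. We regard weights as vectors $\alpha\in\f t$, so that a weight
vector $w$ satisfies $[T,w]=i\langle\alpha,T\rangle w$. Each
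$\f k_+\oplus\f p_j$ is a reductive algebra with this Cartan decomposition.
Hence the nonzero weights on $\f p_j^{\C}$ have multiplicity one (Helgason
(1978), Chapter X, \S5). If $X+iY\in\f p_1^{\C}$ has weight $\alpha\ne0$,
then $[X,Y]$ commutes with $\f t$ and so lies in $\f t$. By \eqref{eq:inv}
it equals $\|Y\|^2\alpha$. Thus $\alpha\in\f k_1$.

Let $V\subset\f p^{\C}$ be a weight space of $\f t\cap\f c$ for a nonzero
weight. It is a $\f j$-module, and $V=V_1\oplus V_2$ with
$V_j=V\cap\f p_j^{\C}$. Since $\f p$ is irreducible under $\f j\oplus\f c$,
it is a sum of isomorphic irreducible real $\f j$-modules. Therefore $\f j$
acts faithfully on any irreducible constituent $U$ of $V$.

The difference of two weights $\alpha,\alpha'$ of $\f t$ on $V_1$ lies in
$\f k_1\cap\f j$. By \eqref{eq:flat},
\begin{equation}\label{eq:orth}
\langle\alpha-\alpha',\beta\rangle=0
\quad\text{for every weight $\beta$ on $V_2$.}
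\end{equation}
Consequently $\alpha-\beta=\alpha'-\beta'$ implies $\alpha=\alpha'$ and
$\beta=\beta'$. As all multiplicities are one, we conclude:
\begin{equation}\label{eq:rank}
\text{every weight vector in $\f k_-^{\C}$ has rank at most one on each of
$V_1$, $V_2$.}
\end{equation}
So $\f j^{\C}$ is generated by elements of rank at most two on $U$.

{\it Step 2: $\f g$ is some $\su(n,q;\F)$.} The algebra $\f k$ has a proper
nonzero ideal. By Cartan's classification (Helgason (1978), Chapter X), if
$\f g$ is not isomorphic to any $\su(n,q;\F)$, it is one of the following,
with $n\ge3$ in the first column and $n\ge5$ in the second.
{\small
\[
\begin{array}{c|ccccccccc}
\f g&\f{sp}(n,\R)&\so^*(2n)&\f e_{6(-14)}&\f e_{7(-25)}&\f g_{2(2)}
&\f f_{4(4)}&\f e_{6(2)}&\f e_{7(-5)}&\f e_{8(-24)}\\ \hline
\f s&\su(n)&\su(n)&\so(10)&\f e_6&\su(2)&\f{sp}(3)&\su(6)&\so(12)&\f e_7\\
\f p&S^2\C^n&\Lambda^2\C^n&\C^{16}&\C^{27}&S^3\C^2&\Lambda^3_0\C^6
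&\Lambda^3\C^6&\C^{32}&\C^{56}\\
\rho&n&n-2&4&6&3&5&6&8&12
\end{array}
\]}%
In each case $\f k$ is the sum of $\f s$ and one other minimal ideal. As an
$\f s$-module, $\f p$ is the irreducible complex module shown, and it
remains irreducible over $\R$. Since $\f c$ preserves $\f p_1$, we must
have $\f j=\f s$. Then $U$ is the module shown or its dual. The last row
gives the rank $\rho$ of a highest root vector on $U$, read off from the
weights. Every nonzero element of $\f s^{\C}$ has rank at least $\rho$,
because the closure of its orbit in the projective space of $\f s^{\C}$
contains the highest root line. As $\rho\ge3$, this contradicts
\eqref{eq:rank}.

{\it Step 3: we may assume $\f j\subset\su(n;\F)$.} Suppose first that
$\f j$ contains a central element $J\ne0$ of $\f k$. We have
$\sigma J=\pm J$, and a central element lying in $\f k_+$ is orthogonal to
$\f j$. So $J\in\f k_-$. It has weight zero and is invertible on $\f p$.
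By \eqref{eq:rank}, $V_1$ and $V_2$ are lines interchanged by $J$. Thus $J$
has two distinct eigenvalues on the plane $V$, and $\f j$, which commutes
with $J$, is abelian. It follows that $\f c=[\f k,\f k]$, and this algebra
acts reducibly on $\f p$. For $\F=\C$ this happens only in
$\su(2,2)\cong\so(2,4)$. So we may take $\f g=\so(2,q)$ and $\f j=\so(2)$.

Suppose next that $\f j$ is semisimple. Write $\f j=\f j'\oplus\f j''$,
with $\f j'$ in the upper diagonal block and $\f j''$ in the lower one. If
one summand vanishes, we interchange $n$ and $q$ if necessary. Otherwise
$U=U'\otimes U''$. An operator $A'\otimes1+1\otimes A''$ with $A'$
nonscalar has rank at least $\dim U''$. To see this, choose $u\in U'$ and a
functional $f$ with $f(u)=0$ and $f(A'u)=1$, restrict the operator to
$u\otimes U''$, and apply $f\otimes1$. The same holds with the factors
interchanged, so \eqref{eq:rank} forces $\dim U'=\dim U''=2$. Then $\f g$
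is $\so(4,4)$, $\su(2,2)$ or $\f{sp}(1,1)$. The last is excluded by
$\f c\ne0$. In the first two, triality and the isomorphism
$\su(2,2)\cong\so(4,2)$, respectively, carry $\f j$ to the upper block
$\so(4)$.

{\it Step 4: the form of $\f p_1$.} Now $\f c$ contains the orthogonal
complement of $\su(n;\F)$ in $\f k$. So $\f p_1$ is invariant under right
multiplication by all skew-Hermitian $q\times q$ matrices. Unless
$(\F,q)=(\R,2)$, these and the identity generate $\F^{q\times q}$ as a real
algebra. Then $\f p_1$ consists of the matrices whose columns lie in a
fixed subspace of $\F^n$, and an element of $SU(n;\F)$ takes it to
$\F^{m\times q}$.

Let $(\F,q)=(\R,2)$, so that $n\ge3$. If $\f j\ne\so(n)$, then $n=4$ and
$\f j$ is simple, and the preceding argument applies in the model
$\su(2,2)$. If $\f j=\so(n)$, then $\f c=\so(2)$ makes $\f p$ into $\C^n$,
and $V_j$ is identified with $\f p_j$. The unitary involution
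$\sigma|_{\f p}$ normalizes $\so(n)$, so it multiplies the quadratic form
$z^\top z$ by $\pm1$. If the sign is negative, $V_1$ and $V_2$ are
isotropic. They are then dual $(\f t\cap\f j)$-modules of dimension
$n/2\ge2$. Two distinct weights on $V_1$ have the same difference as two
weights on $V_2$, contrary to \eqref{eq:orth}. So $\sigma|_{\f p}$ is both
unitary and complex orthogonal, hence real. Again $\f p_1$ consists of the
matrices with columns in a fixed subspace of $\R^n$.
\end{proof}

To apply this lemma to a subgroup that need not be reductive, we choose $K$
with some care.

\begin{lm}\label{lm:adapt}
Let $H$ be a closed connected subgroup of a reductive matrix group $G$.
There are a parabolic subalgebra $\f q\supset\f h$ and a maximal compact
subgroup $K$ of $G$ such that $K_H$ is maximal compact in $H$ and, in the
notation of \eqref{eq:e},
\begin{equation}\label{eq:adapt}
[\f h,\f h]\subset\f k_H\oplus\f e .
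\end{equation}
If $H$ is reductive in $G$, we can take $\f q=\f g$ and any $K$ whose
Cartan involution preserves $\f h$.
\end{lm}

\begin{proof}
The last assertion follows from $H=K_H\exp(\f h\cap\f p)$. In general, let
$\f q$ be minimal among the parabolic subalgebras containing $\f h$, with
connected group $Q$. Let $\pi:\f q\to\bar{\f q}$ be the quotient by the
solvable radical. By minimality, (F4) applies to $\pi(\f h)$. So
$\pi(\f h)=\bar{\f s}\oplus\f z$, where $\bar{\f s}$ is semisimple and
stable under a Cartan involution $\bar\theta$ of
$\bar{\f q}=\bar{\f k}\oplus\bar{\f p}$, and the center $\f z$ lies in
$\bar{\f k}$.

A Levi subalgebra of $\f h$ maps onto $\bar{\f s}$. It therefore has a
maximal compactly embedded subalgebra $\f k'$ with
$\pi(\f k')=\bar{\f s}\cap\bar{\f k}$. A connected semisimple matrix group
has finite center, so $\f k'$ generates a compact group. Extend this group
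to a maximal compact subgroup $C$ of $H$. The projection of $\pi(\f c)$ to
$\bar{\f s}$ is compactly embedded and contains $\bar{\f s}\cap\bar{\f k}$,
so it equals the latter. Hence $\pi(\f c)\subset\bar{\f k}$.

For any $K$, the map $\pi$ identifies $[\f l,\f l]$ with $\bar{\f q}$ and
carries $\theta$ to a Cartan involution. After conjugating $K$ by an
element of $Q$, this involution is $\bar\theta$. The connected group $Q'$
with Lie algebra $\pi^{-1}(\bar{\f k})$ is then the semidirect product of
$K\cap Q$ and a simply connected solvable group. So $K\cap Q$ is maximal
compact in $Q'$, and $C\subset Q'$. A further conjugation by an element of
$Q'$ leaves $\bar\theta$ unchanged and gives $C\subset K$, that is,
$C=K_H$.

Finally, let $X\in[\f h,\f h]$. Since $\pi(X)\in\bar{\f s}$, there is
$Y\in\f k'$ with $\pi(X-Y)\in\bar{\f p}$. As
$X-Y\in[\f q,\f q]\subset[\f l,\f l]\oplus\f u$, this means $X-Y\in\f e$.
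\end{proof}

The next theorem, combined with Theorem \ref{th:exist}, describes all
hierarchical decompositions of reductive matrix groups by connected
subgroups.

\begin{theorem}\label{th:reductive}
Let $G$, $H$, $K$ and $\f q=\f l\oplus\f u$ be as in Lemma \ref{lm:adapt}.
Let $N$ be a closed normal subgroup of $K$, and put $S=H\cap N$. Then
condition {\rm(iii)} of Theorem \ref{th:exist} holds if and only if
$[S,\f u]\subset\f h$ and each noncompact simple ideal $\f l_i$ of $\f l$
satisfies one of the following:
\begin{enumerate}
\item[{\rm(a)}] $S$ acts trivially on $\f l_i$;
\item[{\rm(b)}] $\f l_i\subset\f h$;
\item[{\rm(c)}] $\f l_i\cong\su(n,q;\F)$ in such a way that, for some
$1\le m<n$,
\[
\su(m,q;\F)\subset\f h,\qquad \f n\cap\f l_i=\su(n;\F),\qquad
[S,\f p\cap\f l_i]=\F^{m\times q}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The group $K_H$ is connected and $\f k_H\subset\f q\cap\f k\subset\f l$. So
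$S$ preserves $\f u$ and each $\f p\cap\f l_i$, and it fixes the center of
$\f l$. Thus
\[
[S,\f e]=[S,\f u]\oplus\bigoplus_i\,[S,\f p\cap\f l_i].
\]

{\it Sufficiency}: The stated conditions give $[S,\f e]\subset\f h$. This
implies (iii) by \eqref{eq:e}.

{\it Necessity}: Let $X\in[S,\f e]$. By (iii), $X=Y+Z$ with $Y\in\f h$ and
$Z\in\f k$. Subtracting averages over $S$, we may take $Y\in[S,\f h]$.
This space lies in $[\f h,\f h]$ because $H$ is connected. Then
\eqref{eq:adapt} shows that $Z\in\f k_H$. Hence $[S,\f e]\subset\f h$.

Fix $i$, and put $\f p_1=[S,\f p\cap\f l_i]\subset\f h$ and
$\f p_2=(\f p\cap\f l_i)^S$. Since $\f p\cap\f l_i$ generates $\f l_i$, we
have (a) if $\f p_1=0$ and (b) if $\f p_2=0$.

Suppose that both are nonzero. We check the hypotheses of Lemma
\ref{lm:class} for $\f l_i$. The algebra $\f k_1=[\f p_1,\f p_1]$ lies in
$\f k_H$, and $K_H$ normalizes $S$. The algebra $\f k_2=[\f p_2,\f p_2]$ is
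fixed by $S$. So both preserve $\f p_1$ and $\f p_2$. Furthermore
$[\f p_1,\f p_2]\subset[S,\f k]\subset\f n$, and hence $\f j\subset\f n$.
Now $\f k_1\cap\f n$ lies in the Lie algebra of $S$, so it annihilates
$\f p_2$. This gives \eqref{eq:flat}.

The lemma yields $\f l_i\cong\su(n,q;\F)$ with $\f p_1=\F^{m\times q}$. In
this model $\f p_1$ generates $\su(m,q;\F)$, and
\begin{equation}\label{eq:sum}
\f j=\su(n;\F),\qquad \f k\cap\f l_i=\f k_1+\su(n;\F).
\end{equation}
An element $(A,B)\in\f k_1$ acts on $\f p_2$ by $X\mapsto-XB$. So the
elements of $\f k_1\cap\f n$ have $B=0$, and \eqref{eq:sum} gives
$\f n\cap\f l_i=\su(n;\F)$. This is (c).
\end{proof}

\begin{theorem}\label{th:simple}
Let $G$ be a reductive matrix group with simple Lie algebra, and let $H$ be
connected and reductive in $G$. If $\calV$ exists, then one of the
following holds:
\begin{enumerate}
\item[{\rm(1)}] the action of $H$ on $G/G_0$ is essentially free;
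\item[{\rm(2)}] it is transitive;
\item[{\rm(3)}] up to isomorphism and conjugation of $G_0$, for some
$1\le m<n$,
\[
\f g=\su(n,q;\F),\qquad \f h=\su(m,q;\F),\qquad
\f g_0+\su(m;\F)=\su(n;\F).
\]
\end{enumerate}
Conversely, let $G$ and $H$ be the standard connected matrix groups with
the Lie algebras in {\rm(3)}. Then $\calV$ exists for every closed
$G_0\subset SU(n;\F)$ satisfying the last equation. For $G_0=SU(n;\F)$ and
$m\ge2$, neither {\rm(1)} nor {\rm(2)} holds.
\end{theorem}

\begin{proof}
Corollary \ref{co:compact} covers compact $G$. Otherwise choose $K$ so that
$\theta\f h=\f h$, take $N$ from Theorem \ref{th:exist}, and apply Theorem
\ref{th:reductive} with $\f q=\f g$. In case (a), $H_0\subset S$ is
central, which gives (1). In case (b), $H=G$, which gives (2).

In case (c) we keep the notation of the last proof. By \eqref{eq:sum},
$\f k_H=\f k_1+(\f k_H\cap\f n)$. The second summand consists of pairs
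$(A,0)$ annihilating $\f p_2$, and these lie in $\su(m;\F)\subset\f k_1$.
So $\f k_H=\f k_1$. For $0\ne Y\in\f p_2$ the matrix model shows that
$[\f p_1,Y]\not\subset\f k_1$. Hence $\f h\cap\f p=\f p_1$, and
$\f h=\su(m,q;\F)$.

By \eqref{eq:sum} again, $K=K_HN$. Write $g_0\in G_0$ as $h\nu$ with
$h\in K_H$ and $\nu\in N$. Then $h\in K_H\cap G_0N\subset N$ by (ii). Thus
$G_0\subset N$, and (i) becomes $N=SG_0$. Passing to Lie algebras gives the
last equation in (3).

For the converse, take $N=SU(n;\F)$, so that $H\cap N=SU(m;\F)$. The set
$(H\cap N)G_0$ is open and closed in $N$, which gives (i). Condition (ii)
holds because $G_0\subset N$. Condition (iii) holds because $SU(m;\F)$ acts
trivially on $\F^{n\times q}/\F^{m\times q}$. The action is not transitive,
since $\f h+\f k\ne\f g$. If $G_0=N$ and $m\ge2$, then $H_0=SU(m;\F)$ acts
nontrivially on $\f g/\f g_0$, so the action is not essentially free.
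\end{proof}

\section{Examples}

We now apply the results to the general linear group and to the real
exceptional family. A last example shows that they do not carry over to
finite groups.

\subsection{Wishart problems}

Let $G$ be the group of $p\times p$ matrices of positive determinant,
acting on the positive definite matrices $PD(p)$ by $W\mapsto BWB^\top$.
Here $G_0=K=SO(p)$.

\begin{prop}\label{pr:wishart}
A closed connected subgroup $H\subset GL(p)$ has a global cross section on
$PD(p)$ if and only if it has the following form in a suitable basis. The
group $H$ is block lower triangular, with diagonal blocks of orders
$p_1,\dots,p_r$, and there is a set $I$ of indices, possibly empty, with
$p_i\ge2$ for $i\in I$, such that
\begin{enumerate}
\item[{\rm(1)}] $\prod_{i\in I}SO(p_i)$ is a maximal compact subgroup of
$H$;
\item[{\rm(2)}] for each $i\in I$, the algebra $\f h$ contains
$\f{sl}(p_i)$ and all matrices supported on a block below the diagonal in
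the $i$th block row or block column.
\end{enumerate}
In that case $H_0=\prod_{i\in I}SO(p_i)$.
\end{prop}

\begin{proof}
Since $G_0=K$, condition (i) is automatic and (ii) says $K_H\subset N$. So
$\calV$ exists if and only if (iii) holds with $N=K$, that is, with
$S=K_H$. Conditions (1) and (2) give $[S,\f e]\subset\f h$ for the block
triangular algebra $\f q$, and hence (iii).

Conversely, take $K$ and $\f q$ from Lemma \ref{lm:adapt}. Choose a basis
in which $K=SO(p)$ and $\f q$ is block lower triangular. Then
$\f l_i=\f{sl}(p_i)$ for $p_i\ge2$. In case (c) of Theorem
\ref{th:reductive} we would have $\f k\cap\f l_i=\su(n;\F)$, which forces
$(\F,q)=(\R,1)$. Comparing real ranks gives $p_i=2$, so $n=2$ and $m=1$.
But the compact connected group $S$ cannot act nontrivially on a line.
Hence (c) does not occur.

Let $I$ index the blocks in case (b). On every other block $S$ acts by
scalars, hence trivially. This proves (1). The off-diagonal blocks listed
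in (2) contain no nonzero $S$-fixed vector, so they lie in
$[S,\f u]\subset\f h$.
\end{proof}

Now let $G_0$ be any closed subgroup of $SO(p)$, with $p=3$ or $p\ge5$. A
proper closed normal subgroup of $SO(p)$ lies in $\{\pm I_p\}$. By Theorem
\ref{th:exist}, a closed connected $H$ has a global cross section on
$G/G_0$ in exactly two situations. Either the action is essentially free,
or $H$ is as in Proposition \ref{pr:wishart} and $SO(p)=K_HG_0$.

In the two-sample Wishart problem $G_0$ is finite. The second situation
then means $K_H=SO(p)$, and so $H\supset SL(p)$. Thus the freeness that
Kamiya and Takemura (2008) found for the triangular group is forced, up to
$\pm I_p$, for every connected subgroup that admits the decomposition and
does not contain $SL(p)$.

\subsection{Distributions on matrix hyperboloids}

Let $2\le m<n$. Partition a real $(n+q)\times q$ matrix as
$x=(x_1;x_2;x_3)$, with blocks of $m$, $n-m$ and $q$ rows. Let $\calX$ be
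the open set on which $\det x_3>0$ and
\[
z=x_3^\top x_3-x_1^\top x_1-x_2^\top x_2
\]
is positive definite. The group $G=SO(n,q)^\circ$ acts by left
multiplication. The matrices $(0;0;z^{1/2})$ form a global cross section,
with $G_0=SO(n)$, and $G/G_0$ is the matrix hyperboloid $z=I_q$.

The subgroup $H=SO(m,q)^\circ$ acts on $w=(x_1;x_3)$. The matrices
\[
\bigl(0;\ v;\ (I_q+v^\top v)^{1/2}\bigr),\qquad v\in\R^{(n-m)\times q},
\]
form a global cross section $\calV$ with $H_0=SO(m)$. The parts $(u,v,z)$
of $x$ in \eqref{eq:three} are given by
\[
v=x_2z^{-1/2},\qquad u=wz^{-1/2}(I_q+v^\top v)^{-1/2}.
\]
Here $u$ lies on the smaller hyperboloid $H/H_0$. Let $\mu$ be its
invariant measure. By uniqueness, $\mu$ is also invariant under right
multiplication by the compact group $SO(q)$.

Put $s=z+x_2^\top x_2$ and $u'=ws^{-1/2}$. Lebesgue measure $dw$ is
$H$-invariant, and it is multiplied by $(\det B)^{m+q}$ under $w\mapsto wB$
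when $\det B>0$. Therefore
$dw\propto\mu(du')\,(\det s)^{(m-1)/2}\,ds$. For fixed $x_2$ we have
$ds=dz$, and for fixed $z$ we have $dx_2=(\det z)^{(n-m)/2}dv$. Also
$\det s=\det z\,\det(I_q+v^\top v)$, and $u$ differs from $u'$ by a
rotation on the right that depends only on $(v,z)$. Hence
\[
dx\ \propto\ \mu(du)\ \det(I_q+v^\top v)^{(m-1)/2}dv\
(\det z)^{(n-1)/2}dz .
\]
So if $x$ has an extended decomposable density $f_1(u)f_2(v)f_3(z)$ with
respect to $dx$, then $u$, $v$ and $z$ are independent. Their distributions
are proportional to
\[
f_1(u)\mu(du),\qquad f_2(v)\det(I_q+v^\top v)^{(m-1)/2}dv,\qquad
f_3(z)(\det z)^{(n-1)/2}dz .
\]

\subsection{Partial rankings}

Suppose that a judge selects the two best of $d$ objects without ordering
them, where $d\ge5$ and $d\equiv1\pmod4$. The simple group $G=A_d$ acts
transitively on these partial rankings. Label the objects by residues
modulo $d$, and let $H\subset A_d$ be the dihedral group of the maps
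$x\mapsto\pm x+c$. The isotropy subgroup of $\{a,b\}$ in $H$ is generated
by the reflection $x\mapsto a+b-x$. All reflections are conjugate in $H$
because $d$ is odd, so $\calV$ exists.

This action is faithful and not free, and it has $(d-1)/2$ orbits. Thus
Corollary \ref{co:compact} fails for finite simple groups. We have not
classified the hierarchical decompositions in the finite case.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}

\item Berndt, J., D\'{\i}az-Ramos, J. C. and Tamaru, H. (2010). Hyperpolar
homogeneous foliations on symmetric spaces of noncompact type.
{\it J. Differential Geom.}, {\bf 86}, 191--235.

\item Berndt, J. and Olmos, C. (2016). Maximal totally geodesic
submanifolds and index of symmetric spaces. {\it J. Differential Geom.},
{\bf 104}, 187--217.

\item Borel, A. and Tits, J. (1971). \'El\'ements unipotents et
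sous-groupes paraboliques de groupes r\'eductifs. I. {\it Invent. Math.},
{\bf 12}, 95--104.

\item Bredon, G. E. (1972). {\it Introduction to Compact Transformation
Groups}. Academic Press, New York.

\item Duistermaat, J. J. and Kolk, J. A. C. (2000). {\it Lie Groups}.
Springer, Berlin.

\item Helgason, S. (1978). {\it Differential Geometry, Lie Groups, and
Symmetric Spaces}. Academic Press, New York.

\item Hochschild, G. (1965). {\it The Structure of Lie Groups}. Holden-Day,
San Francisco.

\item Kamiya, H. and Takemura, A. (2008). Hierarchical orbital
decompositions and extended decomposable distributions.
{\it J. Multivariate Anal.}, {\bf 99}, 339--357. Preprint, June 2006.

\item Kamiya, H., Takemura, A. and Kuriki, S. (2008). Star-shaped
distributions and their generalizations. {\it J. Statist. Plann.
Inference}, {\bf 138}, 3429--3447.

\item Knapp, A. W. (2002). {\it Lie Groups Beyond an Introduction}, Second
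Edition. Birkh\"auser, Boston.

\item Lytchak, A. (2014). Polar foliations of symmetric spaces.
{\it Geom. Funct. Anal.}, {\bf 24}, 1298--1315.

\item Mostow, G. D. (1955). Self-adjoint groups. {\it Ann. of Math.},
{\bf 62}, 44--55.

\item Silva, R. J. M. e and Speran\c{c}a, L. D. (2020). On the completeness
of dual foliations on nonnegatively curved symmetric spaces.
arXiv:2006.13809.

\item Wijsman, R. A. (1990). {\it Invariant Measures on Groups and Their
Use in Statistics}. Institute of Mathematical Statistics, Hayward,
California.

\item Wilking, B. (2007). A duality theorem for Riemannian foliations in
nonnegative sectional curvature. {\it Geom. Funct. Anal.}, {\bf 17},
1297--1320.

\end{list}

\end{document}
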